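\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}

\title{Separable Nonnegative Matrix Factorization from Short Documents:\\ Rank-Free Robustness and a Trade-off with Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separable nonnegative matrix factorization (NMF) is tractable when every column of the input is only slightly perturbed. This assumption fails for text, where a short document is far from the distribution that generated it. We study separable NMF when all columns are very noisy, but each of the $r$ basis vectors has many near duplicates at unknown positions. We propose a convex model, related to Hottopixx, that recovers the basis as soon as averages of the noise are certifiably smaller than a constant times the conditioning. For noise of bounded spectral norm (the latent polytope problem), it runs in polynomial time and is optimal up to absolute constants; earlier guarantees lose powers of $r$. We then consider topic models in which each topic has a share $\Omega(1/r)$ of pure documents, the other documents being arbitrary mixtures. At constant conditioning and accuracy, documents of length $L=\Theta(\log r)$ are necessary and sufficient. For a vocabulary of polynomial size, our algorithm uses $r^{O(1+\log r/\log(L/\log r))}$ documents and operations, which is polynomial when $L$ is any fixed power of $r$. A statistical query lower bound matches this exponent up to a constant factor.
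\end{abstract}

\textbf{Keywords.} Nonnegative matrix factorization, separability, robustness to noise, topic models, sum of squares, statistical queries.

\section{Introduction}

Nonnegative matrix factorization (NMF) writes a matrix $M\in\R^{m\times n}_+$ as a product $WH$ with $W\in\R^{m\times r}_+$ and $H\in\R_+^{r\times n}$. The problem is NP-hard~\cite{V09}. Arora et al.~\cite{AGKM} proved that it becomes tractable when $M$ is \emph{separable}, that is, when the columns of $W$ occur among those of $M$. After normalization, the task is to find the vertices of a polytope from a set of its points that includes them. In topic modeling, the vertices are the topics, and separability says that some documents are \emph{pure}: they treat a single topic. In hyperspectral imaging, it says that some pixels contain a single material.

Only a noisy matrix $\tilde M=M+N$ is available, and the central question is how much noise an efficient algorithm can tolerate. Gillis~\cite{G13} studied this question for Hottopixx, the linear programming model of Bittorf et al.~\cite{BRRT}, and designed a post-processing that copes with near duplicates of the columns of $W$. He also asked for more robust algorithms. His analysis, like those of \cite{AGKM,BRRT,GL14,Miz}, requires \emph{every column} of $N$ to be small.

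Text is very far from this regime. Suppose that $\tilde M(:,j)$ holds the frequencies of $L$ words drawn from the distribution $M(:,j)$. If no word has probability above $1/(100L)$, then $\|N(:,j)\|_1\ge1.98$, while any two distributions are within $\ell_1$-distance $2$. Recovery is still conceivable if each topic has many nearly pure documents, since their average is accurate~\cite{BK20}. The difficulty is that we do not know which documents to average. In this paper, we show how to overcome this difficulty, and at what computational price.

\subsection{Separable Matrices with Many Near Duplicates}

Fix a norm $\|\cdot\|$ on $\R^m$. For a matrix $A$, we write $\|A\|=\max_j\|A(:,j)\|$. Throughout, $M=WH$, where $W$ has columns $w_1,\dots,w_r$ with $r\ge2$, and the columns of $H$ belong to the unit simplex $\Delta^r$.

\begin{definition}\label{def:sep}
Let $0<\rho\le1$ and $s=\lceil\rho n\rceil$. The matrix $M=WH$ is \emph{$(\rho,\epsilon)$-separable} if, for each $k$, there is a set $S_k$ of $s$ columns of $M$ whose average is within distance $\epsilon$ of $w_k$.
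\end{definition}

Ordinary separability is the case $s=1$, $\epsilon=0$. The main case of interest here is $\rho$ of order $1/r$. Nothing is assumed about the other columns of $H$. Definition~\ref{def:sep} is implied by the assumption of the latent polytope model of Bhattacharyya and Kannan~\cite{BK20}, where each column in $S_k$ is close to $w_k$. That model covers latent Dirichlet allocation with sparse weights, and has been applied to hyperspectral images~\cite{NGK}.

We say that $\tilde M$ is a \emph{corpus of length $L$} if the columns of $W$ belong to $\Delta^m$ and, independently for each $j$, the column $\tilde M(:,j)$ is the empirical distribution of $L$ independent words drawn from $M(:,j)$. For a corpus, we always use the $\ell_1$-norm.

\subsection{Conditioning and Known Guarantees}\label{sec:known}

As in \cite{AGKM,G13}, the conditioning of $W$ is measured by
\[
\alpha=\min_k\ \dist\big(w_k,\conv\{w_l: l\ne k\}\big),
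\]
and we let $D=\max_{k,l}\|w_k-w_l\|\ge\alpha$. For a corpus, $D\le2$. The columns of $W$ need not be linearly independent. We say that $\tilde W$ has \emph{error at most $\delta$} if it has exactly $r$ columns and $\|W-\tilde W(:,P)\|\le\delta$ for some permutation $P$.

The algorithms of \cite{BK20,BBKWZ} allow noise of bounded spectral norm. They require each $w_k$ to be far from the subspace spanned by the others, and lose a power of $r$ in the noise level. Under a condition on $\alpha$ alone, the best guarantee we know is due to Bhattacharyya, Kannan and Kumar~\cite{BKK}. In our notation, with the Euclidean norm, they assume that $\rho n$ columns of $M$ lie within $\epsilon=\sigma_{\max}(N)/\sqrt{\rho n}$ of each $w_k$, and that
\begin{equation}\label{eq:bkk}
\epsilon\le c\,\frac{\alpha^2}{D\sqrt r}.
\end{equation}
They obtain error $\alpha/10$ by probing the data in $r^{\mathrm{poly}(D/\alpha)}$ random directions. For a corpus, conditions of this type ask that $L$ grow at least like a fixed power of $r$.

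Other guarantees for topic models rest on additional structure: anchor words~\cite{AGM}, a Dirichlet distribution of the weights~\cite{AFHKL}, or dominant topics together with characteristic words~\cite{BBK14,BGKP}. Without such structure, the method of \cite{LRSS} uses a number of documents exponential in $r$.

\subsection{Contribution and Outline of the Paper}

In Section~\ref{sec:model}, we replace the constraint $X(i,j)\le X(i,i)$ of Hottopixx by $X(i,j)\le1/s$, so that every column is reconstructed from many others. We also measure the noise with a seminorm $\nu$ that bounds all averages of $s$ columns. Combined with a new post-processing, this gives Algorithm~\ref{alg:main}, which is told neither $r$ nor $\alpha$.

\medskip\noindent\textbf{(Theorem~\ref{th:main})} \emph{If $M$ is $(\rho,\epsilon)$-separable and $\nu(N)\le\epsilon\le\alpha/256$, then Algorithm~\ref{alg:main} has error at most $68\,\epsilon D/\alpha$.}\medskip

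In Section~\ref{sec:noise}, we choose $\nu$. The spectral norm gives a polynomial-time algorithm in which \eqref{eq:bkk} is replaced by $\epsilon\le\alpha/256$ (Corollary~\ref{cor:spec}). Up to absolute constants, no algorithm can do better (Theorem~\ref{th:speclb}). For random noise, a sum-of-squares norm goes much further.

\medskip\noindent\textbf{(Theorem~\ref{th:docs})} \emph{Let $M$ be $(\rho,\epsilon)$-separable with $\epsilon\le\alpha/256$, and let $t\ge1$ be an integer. Given a corpus of $n\ge100\,m^{2t}$ documents of length}
\begin{equation}\label{eq:suff}
L\ \ge\ \frac{12\,t}{\epsilon^2}\,\rho^{-1/t},
\end{equation}
\emph{Algorithm~\ref{alg:main} runs in polynomial time and has $\ell_1$-error at most $136\,\epsilon/\alpha$ with probability at least $0.99$.}\medskip

In Section~\ref{sec:lower}, we prove a converse of the same form.

\medskip\noindent\textbf{(Theorem~\ref{th:lower})} \emph{Let $r=m$ be large and odd, $\rho\le1/(2r)$, $t\le L\le m^{1/9}$, and}
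\begin{equation}\label{eq:nec}
L\ \le\ \frac{t}{15}\,(2\rho)^{-1/(2t)}.
\end{equation}
\emph{Even for $\alpha\ge1/2$, a statistical query algorithm with error at most $1/4$ needs $m^{\Omega(t)}$ queries or tolerance $m^{-\Omega(t)}$. If \eqref{eq:nec} holds with $t=L$, no algorithm achieves this error.}\medskip

For constant $\alpha$ and $\epsilon$, $\rho=\Theta(1/r)$ and $m$ polynomial in $r$, there are therefore three regimes in the worst case; see Corollary~\ref{cor:regimes} for the exponent.
\begin{itemize}
\item For $L\le c\log r$, the topics are not identifiable.
\item For $C\log r\le L\le r^{o(1)}$, they are determined by $O(mr)$ documents. They can be computed with quasi-polynomially many documents and operations, but not with polynomially many statistical queries of inverse polynomial tolerance.
\item For $L\ge r^{\gamma}$, with any fixed $\gamma>0$, they can be computed with polynomially many documents and operations.
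\end{itemize}

\subsection{Notation}

We denote by $e_i$ the $i$th unit vector, by $e$ the all-one vector, and by $e_S$ the indicator vector of a set $S$. The largest singular value is $\sigma_{\max}$, the Frobenius norm is $\|\cdot\|_F$, and $\delta_x$ is the unit mass at $x$. The distance to the empty set is infinite. Two sets are \emph{$\delta$-close} if every point of each is within distance $\delta$ of the other. Logarithms are natural. We use several times that $(2t-1)!!=1\cdot3\cdots(2t-1)\le t^t$.

\section{A Convex Model for Noise That Is Small on Average}\label{sec:model}

In this section, we first compute a set of points whose convex hull is close to $\conv(W)$. We then extract one point for each column of $W$.

\subsection{Denoising}

A seminorm $\nu$ on $\R^{m\times n}$ \emph{controls averages} if
\begin{equation}\label{eq:control}
\|Ae_S/s\|\le\nu(A)\qquad\text{for all }A\in\R^{m\times n}\text{ and all }S\text{ with }|S|=s.
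\end{equation}
Given such a seminorm, consider the convex problem
\begin{equation}\label{eq:prog}
\begin{aligned}
\min_{X\in\R^{n\times n},\ Y\in\R^{m\times n}}\quad&\max\Big\{\nu(\tilde M-Y),\ \tfrac12\|Y-\tilde MX\|\Big\}\\
\text{such that}\quad& e^TX=e^T,\qquad 0\le X(i,j)\le 1/s\ \text{ for all }i,j.
\end{aligned}
\end{equation}
The second term keeps the columns of $Y$ near averages of many data points, hence near $\conv(W)$. The first term prevents $\conv(Y)$ from retreating from a vertex.

Averages over large subsets are the basic tool of \cite{BK20}, and bounds on the averages of the noise appear in \cite{BGKP}. Self-representation with capped weights, with the residual measured in an operator norm, was used by Steinhardt, Charikar and Valiant~\cite{SCV} for robust mean estimation. Here it is applied to a whole polytope.

\begin{lemma}\label{lem:denoise}
Let $M$ be $(\rho,\epsilon)$-separable, let $\nu$ control averages, and let $\nu(N)\le\epsilon$. Then the optimal value of \eqref{eq:prog} is at most $\epsilon$. For any feasible $(X,Y)$ of value at most $3\epsilon/2$, the sets $\conv(Y)$ and $\conv(W)$ are $4\epsilon$-close.
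\end{lemma}
\begin{proof}
Let $B\in\R^{n\times r}$ have columns $e_{S_k}/s$, so that $\|MB-W\|\le\epsilon$ and $\|NB\|\le\epsilon$. The pair $X=BH$, $Y=M$ is feasible. Its value is at most $\epsilon$, because
\[
\|M-\tilde MBH\|=\|(W-MB-NB)H\|\le2\epsilon.
\]

Now let $(X,Y)$ have value at most $3\epsilon/2$. Each column of $X$ is a convex combination of vectors $e_S/s$ with $|S|=s$, so $\|NX\|\le\epsilon$. Hence $\|Y-MX\|\le4\epsilon$, and the columns of $MX$ belong to $\conv(W)$. Conversely, the columns of $YB$ belong to $\conv(Y)$, and
\[
\|YB-W\|\le\|(Y-\tilde M)B\|+\|NB\|+\|MB-W\|\le\tfrac32\epsilon+\epsilon+\epsilon.\qedhere
\]
\end{proof}

\subsection{Vertex Identification}

Let $y_1,\dots,y_n$ be the columns of $Y$, and suppose that $\cY=\conv(Y)$ is $\delta$-close to $\conv(W)$. This is weaker than near-separability of $Y$: the column nearest to $w_k$ may be at distance of order $\delta D/\alpha$. Grouping the columns by their distances, as in \cite{AGKM,G13}, would then require $\delta$ to be much smaller than $\alpha$ when $W$ is ill-conditioned.

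We keep the idea of \cite{AGKM} of testing whether a point is far from the convex hull of its non-neighbors. However, we define neighbors through shrunken copies of $\cY$ instead of balls. For $z\in\cY$, let
\[
\cY(z,\beta)=\beta z+(1-\beta)\cY.
\]
Two points of $\cY$ are \emph{neighbors} if there is a point $z\in\cY$, called a \emph{witness}, such that both are within distance $2\delta$ of $\cY(z,3/4)$. Every point is its own neighbor.

\begin{algorithm}[ht]
\caption{Vertex Extraction}\label{alg:vertex}
\begin{algorithmic}[1]
\REQUIRE Points $y_1,\dots,y_n$ with convex hull $\cY$, and $\delta>0$.
\ENSURE A matrix $\tilde W$.
\FOR{$j=1,\dots,n$}
\STATE Let $\cN_j=\{i: y_i\text{ and }y_j\text{ are neighbors}\}$.
\IF{$\dist(y_j,\conv\{y_i:i\notin\cN_j\})>4\delta$}
\STATE Look for $z_j\in\cY$ such that $\dist(y_i,\cY(z_j,1/2))\le4\delta$ for all $i\in\cN_j$. If there is one, record it.
\ENDIF
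\ENDFOR
\STATE Return as columns of $\tilde W$ a maximal set of recorded points, no two of which are neighbors.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:vertex}
If $\cY$ and $\conv(W)$ are $\delta$-close and $\delta\le\alpha/64$, then Algorithm~\ref{alg:vertex} has error at most $\delta+16\,\delta D/\alpha$.
\end{lemma}
\begin{proof}
For each $x\in\cY$, fix $h_x\in\Delta^r$ with $\|x-Wh_x\|\le\delta$. For each $k$, fix $\hat w_k\in\cY$ with $\|\hat w_k-w_k\|\le\delta$. By the separation theorem, there is a $1$-Lipschitz affine function $\psi_k$ with $\psi_k(w_k)=\delta$ and $\psi_k(w_l)\ge\alpha+\delta$ for $l\ne k$. It satisfies $\psi_k(\hat w_k)\le2\delta$ and
\begin{equation}\label{eq:depth}
\psi_k(x)\ge\alpha\,(1-h_x(k))\ge0\qquad\text{for all }x\in\cY.
\end{equation}
Since $\psi_k$ is affine and nonnegative on $\cY$, for $z\in\cY$ we have
\begin{equation}\label{eq:up}
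\beta\,\psi_k(z)\le\psi_k(x)+\dist(x,\cY(z,\beta)).
\end{equation}
If $h\in\Delta^r$ and $h(k)\ge\beta$, then $Wh\in\beta w_k+(1-\beta)\conv(W)$, so that
\begin{equation}\label{eq:cap}
\dist(Wh,\cY(\hat w_k,\beta))\le\delta.
\end{equation}
In particular, $x$ and $x'$ are neighbors whenever $h_x(k)\ge3/4$ and $h_{x'}(k)\ge3/4$.

Say that $z\in\cY$ has \emph{type $k$} if $\psi_k(z)\le16\delta$. By \eqref{eq:depth}, this implies $h_z(k)\ge1-16\delta/\alpha\ge3/4$, and hence $\|z-w_k\|\le\delta+16\delta D/\alpha$. A point has at most one type. The lemma follows from three claims.

\emph{Claim 1: every recorded point has a type.} Let $z_j$ be recorded, and let $Q=\conv\{y_i:i\notin\cN_j\}$. Suppose that $\psi_k(y_i)>4\delta$ for all $i\in\cN_j$ and all $k$. Write $\hat w_k$ as a convex combination of the $y_i$. Since $\psi_k(\hat w_k)\le2\delta$ and $\psi_k\ge0$ on $\cY$, the indices in $\cN_j$ carry weight at most $1/2$. Thus $Q$ is nonempty, and $\dist(\hat w_k,Q)\le\theta/2$, where $\theta=\max_{x\in\cY}\dist(x,Q)$. Every point of $\cY$ is within $2\delta$ of $\conv\{\hat w_1,\dots,\hat w_r\}$, so $\theta\le2\delta+\theta/2$. This gives $\theta\le4\delta$, which contradicts the test in step~3. Therefore $\psi_k(y_i)\le4\delta$ for some $i\in\cN_j$ and some $k$. By \eqref{eq:up}, $\psi_k(z_j)\le2(4\delta+4\delta)=16\delta$.

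\emph{Claim 2: every type is recorded.} Given $k$, choose $j$ with $\psi_k(y_j)\le\psi_k(\hat w_k)\le2\delta$. Then $h_{y_j}(k)\ge3/4$. Every $i\notin\cN_j$ therefore has $h_{y_i}(k)<3/4$, and so $\psi_k(y_i)>\alpha/4\ge16\delta$. Hence $j$ passes the test in step~3.

Now let $i\in\cN_j$, with witness $z$. By \eqref{eq:up}, $\psi_k(z)\le\frac43(2\delta+2\delta)$, so $h_z(k)\ge2/3$. The point $y_i$ is within $2\delta$ of $\frac34z+\frac14x$ for some $x\in\cY$. It is thus within $3\delta$ of $Wh$, where $h=\frac34h_z+\frac14h_x$ satisfies $h(k)\ge1/2$. By \eqref{eq:cap}, $\dist(y_i,\cY(\hat w_k,1/2))\le4\delta$. So $\hat w_k$ is feasible in step~4, and some point $z_j$ is recorded. As $j\in\cN_j$, \eqref{eq:up} gives $\psi_k(z_j)\le12\delta$.

\emph{Claim 3: two recorded points are neighbors if and only if they have the same type.} Points of the same type are neighbors by the observation after \eqref{eq:cap}. If points of types $k$ and $l$ have a witness $z$, then \eqref{eq:up} bounds both $\psi_k(z)$ and $\psi_l(z)$ by $\frac43(16\delta+2\delta)=24\delta$. By \eqref{eq:depth}, $h_z(k)\ge5/8$ and $h_z(l)\ge5/8$, so $k=l$.
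\end{proof}

\subsection{Robustness}

\begin{algorithm}[ht]
\caption{Separable NMF by Denoising and Vertex Extraction}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The matrix $\tilde M$, the parameters $\rho$ and $\epsilon>0$, and a seminorm $\nu$ that controls averages.
\ENSURE A matrix $\tilde W$.
\STATE Compute a feasible solution $(X,Y)$ of \eqref{eq:prog} whose value is within $\epsilon/2$ of the optimum.
\STATE Apply Algorithm~\ref{alg:vertex} to the columns of $Y$, with $\delta=4\epsilon$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $M=WH$ be $(\rho,\epsilon)$-separable, let $\nu$ control averages, and let $\tilde M=M+N$ with
\[
\nu(N)\le\epsilon\le\frac{\alpha}{256}.
\]
Then Algorithm~\ref{alg:main} returns exactly $r$ columns, and $\|W-\tilde W(:,P)\|\le68\,\epsilon D/\alpha$ for some permutation $P$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:denoise} and~\ref{lem:vertex}, the error is at most $4\epsilon+64\epsilon D/\alpha$, and $\alpha\le D$.
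\end{proof}

\begin{remark}[Computational Cost]\label{rem:cost}
If values and subgradients of $\nu$ and $\|\cdot\|$ can be approximated in polynomial time, the ellipsoid method performs step~1 in polynomial time. Algorithm~\ref{alg:vertex} solves $O(n^2)$ convex problems of polynomial size. For the $\ell_1$-norm, they are linear programs. For the Euclidean norm, they are second-order cone programs, which we treat as solved exactly. They can be replaced by linear programs using \cite{BN}, with an arbitrarily small change in the constants.
\end{remark}

\begin{remark}[Column-wise Noise]
The setting of \cite{G13} is the special case $s=1$, $\nu=\|\cdot\|$, with the $\ell_1$-norm. The error is then $O(\epsilon/\alpha)$ with only $\tilde M$ and $\epsilon$ as input, as asked for in the conclusion of that paper. Our concern is large $s$, where single columns of $N$ may be much larger than $\alpha$.
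\end{remark}

\section{Spectral Noise and Random Noise}\label{sec:noise}

In this section, we choose seminorms that are both computable and small on the noise.

\subsection{Noise of Bounded Spectral Norm}

Take the Euclidean norm. Since $\|e_S/s\|_2=1/\sqrt s$, the norm $\nu(A)=\sigma_{\max}(A)/\sqrt s$ controls averages. Theorem~\ref{th:main} gives the following.

\begin{corollary}\label{cor:spec}
Let $M$ be $(\rho,\epsilon)$-separable and $\sigma_{\max}(N)\le\epsilon\sqrt s$, with $\epsilon\le\alpha/256$. Then Algorithm~\ref{alg:main} runs in polynomial time and has error at most $68\,\epsilon D/\alpha$.
\end{corollary}

Compared with \eqref{eq:bkk}, the admissible noise is larger by a factor of order $\sqrt r\,D/\alpha$, and the exponent of the running time does not depend on the conditioning. Neither bound of Corollary~\ref{cor:spec} can be improved by more than a constant factor.

\begin{theorem}\label{th:speclb}
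Let $s\ge1$, $0<\alpha\le D/4$ and $0<\epsilon\le\alpha/2$. There is a matrix $\tilde M$ with $4s$ columns that has two decompositions $W_\pm H_\pm+N_\pm$ with the following properties. Both matrices $W_\pm H_\pm$ are $(1/4,0)$-separable with parameters $\alpha$ and $D$, and $\sigma_{\max}(N_\pm)\le\epsilon\sqrt s$. No matrix $\tilde W$ has error smaller than $\epsilon D/(4\alpha)$ for both.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:spec}.
\end{proof}

In particular, an error of order $D$ is unavoidable once $\epsilon$ is of order $\alpha$.

\subsection{A Sum-of-Squares Norm}

The spectral norm only sees second moments. It bounds an average over a fraction $\rho$ of the columns by $\rho^{-1/2}$ standard deviations. Moments of order $2t$ reduce this factor to $\rho^{-1/(2t)}$, and the sum-of-squares method makes them usable. This idea comes from work on clustering and robust mean estimation~\cite{HL,KSS}; see \cite{CLM} for the $\ell_1$-norm and multinomial samples. What we need in addition is that the resulting bound is convex in the noise.

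Let $\mathcal U=\{-1,1\}^m$ for the $\ell_1$-norm, and let $\mathcal U$ be the unit sphere for the Euclidean norm. In both cases, $\|x\|=\max_{u\in\mathcal U}u^Tx$. Consider the functions on $\mathcal U$ given by polynomials of degree at most $2t$. A \emph{pseudo-expectation} is a linear functional $\pE$ on this space such that $\pE1=1$ and $\pE q^2\ge0$ whenever $\deg q\le t$. Define
\[
\nu_t(A)=\max_{\pE}\Big(\frac1s\sum_{j=1}^n\pE\big(u^TA(:,j)\big)^{2t}\Big)^{1/(2t)}.
\]
The maximization is a semidefinite program of size $m^{O(t)}$ with a bounded feasible set, and a maximizer yields a subgradient.

\begin{lemma}\label{lem:norm}
The function $\nu_t$ is a seminorm that controls averages.
\end{lemma}
\begin{proof}
For fixed $\pE$, the function $x\mapsto\pE(u^Tx)^{2t}$ is convex, since its second derivative in a direction $y$ is
\[
2t(2t-1)\,\pE\big[(u^Tx)^{t-1}u^Ty\big]^2\ge0.
\]
Thus $\nu_t^{2t}$ is convex, even, nonnegative and homogeneous of degree $2t$, and $\nu_t$ is a seminorm. Evaluation at a point $u\in\mathcal U$ is a pseudo-expectation. By Jensen's inequality,
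\[
(u^TAe_S/s)^{2t}\le\frac1s\sum_{j\in S}\big(u^TA(:,j)\big)^{2t}\le\nu_t(A)^{2t}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:random}
Let $n\ge100\,m^{2t}$. Each of the following holds with probability at least $0.99$.
\begin{itemize}
\item[(a)] For a corpus of length $L$ and the $\ell_1$-norm, $\nu_t(N)\le\rho^{-1/(2t)}\sqrt{12t/L}$.
\item[(b)] If the columns of $N$ are independent centered Gaussian vectors with covariances $\Sigma_j\preceq\sigma^2I$, then, for the Euclidean norm, $\nu_t(N)\le\rho^{-1/(2t)}\sigma\sqrt{3t}$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $N_j=N(:,j)$ and $T=\frac1n\sum_j(N_j^{\otimes2t}-\E N_j^{\otimes2t})$. Let $V=\max_j\E\|N_j\|_2^{4t}$. By independence, $\E\|T\|_F^2\le V/n$. Hence $\|T\|_F\le m^{-t}\sqrt V$ with probability at least $0.99$.

The matrix $\pE[u^{\otimes t}(u^{\otimes t})^T]$ is positive semidefinite. Its Frobenius norm is therefore at most its trace $R$, which equals $m^t$ in case~(a) and $1$ in case~(b). Since $s\ge\rho n$, on the above event we have
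\begin{equation}\label{eq:split}
\rho\,\nu_t(N)^{2t}\le\max_{j,\pE}\ \E\,\pE(u^TN_j)^{2t}+R\,m^{-t}\sqrt V.
\end{equation}

(a) Let $\omega_1,\dots,\omega_L$ be the words of document $j$, so that $N_j=\frac1L\sum_l(e_{\omega_l}-\E e_{\omega_l})$. Let $\xi_1,\dots,\xi_L$ be independent uniform signs. The symmetrization inequality for the convex function $x\mapsto\pE(u^Tx)^{2t}$ gives
\begin{equation}\label{eq:sym}
\E\,\pE(u^TN_j)^{2t}\le\Big(\frac2L\Big)^{2t}\E_\omega\,\pE\,\E_\xi\Big(\sum_l\xi_l\,u(\omega_l)\Big)^{2t}\le\Big(\frac{4t}L\Big)^t.
\end{equation}
For the last step, note that the innermost expectation is constant on $\mathcal U$, with value $\E(\sum_l\xi_l)^{2t}\le(2t-1)!!\,L^t$. Next, $\|N_j\|_2^2$ is the mean of $(u^TN_j)^2$ for $u$ uniform in $\mathcal U$. Jensen's inequality and \eqref{eq:sym}, with $2t$ in place of $t$, give $V\le(8t/L)^{2t}$. So the right side of \eqref{eq:split} is at most $(4t/L)^t+(8t/L)^t\le(12t/L)^t$.

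(b) Let $a=\sigma^2\|u\|_2^2$ and $b=u^T\Sigma_ju$. Then $\E(u^TN_j)^{2t}=(2t-1)!!\,b^t$. The polynomial $a^t-b^t=(a-b)\sum_{i<t}a^ib^{t-1-i}$ is a sum of squares, so $\pE b^t\le\sigma^{2t}$. Minkowski's inequality, applied to $\sum_iN_j(i)^2$, gives $V\le(2tm\sigma^2)^{2t}$. So the right side of \eqref{eq:split} is at most $(t\sigma^2)^t+(2t\sigma^2)^t\le(3t\sigma^2)^t$.
\end{proof}

\subsection{Recovery from Short Documents}

\begin{theorem}\label{th:docs}
Let $M$ be $(\rho,\epsilon)$-separable with $0<\epsilon\le\alpha/256$, and let $\tilde M$ be a corpus of length $L$. In each of the following cases, Algorithm~\ref{alg:main} has $\ell_1$-error at most $136\,\epsilon/\alpha$ with probability at least $0.99$.
\begin{itemize}
\item[(a)] For some integer $t\ge1$, we have $n\ge100\,m^{2t}$ and $L\ge12\,t\rho^{-1/t}/\epsilon^2$, and $\nu=\nu_t$. The running time is then polynomial in the input size, with an exponent independent of $t$.
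\item[(b)] We have $n\ge m/\rho$ and $L\ge2(\log(1/\rho)+7)/\epsilon^2$, and $\nu(A)=\max_{|S|=s}\|Ae_S/s\|_1$. No bound on the running time is claimed in this case.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main} and $D\le2$, it suffices to show that $\nu(N)\le\epsilon$. In case~(a), this is Lemma~\ref{lem:random}(a). The running time follows from Remark~\ref{rem:cost}, since $m^t\le n$.

In case~(b), fix $S$ and $u\in\{-1,1\}^m$. Then $u^TNe_S/s$ is the average of $sL$ independent centered variables, each with range at most $2$. By Hoeffding's inequality, it exceeds $\epsilon$ with probability at most $\exp(-sL\epsilon^2/2)$. Since $s\ge m$, there are at most $2^m\binom ns\le\exp(s(2+\log(1/\rho)))$ pairs $(S,u)$. The failure probability is thus at most $\exp(-5s)<0.01$.
\end{proof}

Lemma~\ref{lem:random}(b) gives a similar statement for Gaussian noise. It carries the dependence on $\rho$ known for clustering \cite{HL,KSS} over to data in which most points are mixtures.

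\begin{corollary}
Let $M$ be $(\rho,\epsilon)$-separable for the Euclidean norm, let $N$ be as in Lemma~\ref{lem:random}(b), and let $n\ge100\,m^{2t}$. If $\sigma\sqrt{3t}\,\rho^{-1/(2t)}\le\epsilon\le\alpha/256$, then Algorithm~\ref{alg:main} with $\nu=\nu_t$ runs in polynomial time and has error at most $68\,\epsilon D/\alpha$ with probability at least $0.99$.
\end{corollary}

\begin{remark}[Corrupted Corpora]
The seminorm
\[
\nu(A)=\min_{A=A_1+A_2+A_3}\ \nu_t(A_1)+\|A_2\|+\frac1s\sum_j\|A_3(:,j)\|
\]
also controls averages. With this choice, an adversary may alter a fraction $\epsilon/2$ of the words of every document, and replace $\epsilon s/2$ documents entirely. If $3\epsilon\le\alpha/256$ and the algorithm is run with $3\epsilon$, then Theorem~\ref{th:docs}(a) holds with three times the error.
\end{remark}

\section{Necessary Conditions on the Document Length}\label{sec:lower}

The two cases of Theorem~\ref{th:docs} use very different numbers of documents. In this section, we show that this gap is unavoidable for statistical query algorithms.

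A \emph{topic model} is a matrix $W$ with columns in $\Delta^m$, together with a probability measure $\mu$ on $\conv(W)$. A document is generated by drawing $x$ from $\mu$, and then $L$ independent words from $x$. The model is \emph{$\rho$-pure} if $\mu(\{w_k\})\ge\rho$ for all $k$.

A \emph{statistical query algorithm with tolerance $\tau$} \cite{Kearns} adaptively chooses functions $g$ from documents to $[-1,1]$. For each, it receives an arbitrary number within $\tau$ of the expectation of $g$. It may be randomized, and its computing time is not restricted. Tolerance $\tau$ corresponds to about $\tau^{-2}$ documents. This model captures moment, spectral and gradient methods, and is a standard source of evidence for average-case hardness~\cite{FPV,DKS}.

\begin{theorem}\label{th:lower}
Let $d\ge256$, $m=r=2d+1$ and $0<\rho\le1/(2r)$. Let the integers $1\le t\le L$ satisfy \eqref{eq:nec}. There is a family of $\rho$-pure topic models with $\alpha\ge1/2$ and with the following properties.
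\begin{itemize}
\item[(a)] Suppose that $L\le d^{1/8}$. A statistical query algorithm with tolerance $\tau=d^{-t/12}$ that has error at most $1/4$ with probability at least $1/2$ on each model must make at least $d^{t/12}/3$ queries.
\item[(b)] Suppose that $t=L$, which \eqref{eq:nec} allows whenever $L\le\frac16\log\frac1{2\rho}$. Then no algorithm has error at most $1/4$ with probability at least $1/2$ on each model, whatever the number of documents.
\end{itemize}
Moreover, every matrix $W$ in the family is invertible, with $\|W^{-1}\|_1\le4d^{1/4}$.
\end{theorem}

We hide a sign vector $v$ in one topic, and cancel the terms of degree at most $t$ that this topic contributes to the distribution of the documents. Such cancellations underlie the lower bounds for planted satisfiability~\cite{FPV} and list-decodable mean estimation~\cite{DKS}. There, the masking distribution can be chosen freely. Here, each masking document must itself consist of independent words drawn from a point of $\conv(W)$, and the hidden topic must remain a well-conditioned vertex.

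\subsection{Hiding a Topic}

The following lemma expresses derivatives at a point of a convex set through values inside the set.

\begin{lemma}\label{lem:markov}
Let $K\subset\R^m$ be compact and convex, let $b,p_1,\dots,p_k\in K$, and let $1\le k\le L$. For a polynomial $f$, let $f_k$ be the homogeneous part of degree $k$ of $y\mapsto f(b+y)$. Let $F_k$ be the symmetric $k$-linear form with $F_k(y,\dots,y)=f_k(y)$. There is a signed measure $\lambda$ on $K$ such that
\[
F_k(p_1-b,\dots,p_k-b)=\int f\,d\lambda\quad\text{whenever }\deg f\le L,
\qquad |\lambda|(K)\le\frac{(22L^2)^k}{(2k)!}.
\]
\end{lemma}
\begin{proof}
Suppose that $\deg f\le L$ and $|f|\le1$ on $K$. We use V.~A.~Markov's inequality~\cite{Riv}: a univariate polynomial of degree at most $L$ that is bounded by $1$ on $[0,1]$ has its $k$th derivative bounded there by $2^kL^{2k}/(2k-1)!!$. Applied to $\xi\mapsto f(b+\xi y)$, it gives
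\[
|f_k(y)|\le\frac{2^kL^{2k}}{k!\,(2k-1)!!}=\frac{(4L^2)^k}{(2k)!}\qquad\text{for all }y\in K-b.
\]
With $y_l=p_l-b$, the polarization identity reads
\[
F_k(y_1,\dots,y_k)=\frac{k^k}{k!}\sum_{T\subseteq\{1,\dots,k\}}(-1)^{k-|T|}f_k\Big(\frac1k\sum_{l\in T}y_l\Big).
\]
All arguments of $f_k$ belong to $K-b$, because this set is convex and contains $0$. As $k^k/k!\le(11/4)^k$, we obtain $|F_k(y_1,\dots,y_k)|\le(22L^2)^k/(2k)!$. The Hahn--Banach and Riesz representation theorems now provide $\lambda$.
\end{proof}

We turn to the construction. The vocabulary is $\Omega\cup\{0\}$, where $\Omega=\{\pm1,\dots,\pm d\}$. For $v\in\{-1,1\}^d$, let $v(\pm i)=\pm v_i$. Let $b$ be the uniform distribution on $\Omega$, and let $b_v$ be the uniform distribution on $\{\omega\in\Omega:v(\omega)=1\}$. Thus $(b_v-b)(\omega)=v(\omega)b(\omega)$ on $\Omega$. With $\gamma=d^{-1/4}\le1/4$, the columns of $W_v$ are
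\[
p_\omega=\tfrac12(b+e_\omega)\quad(\omega\in\Omega),\qquad\text{and}\qquad a_v=(1-\gamma)b_v+\gamma e_0.
\]
Only the last one depends on $v$.

These matrices have $\alpha\ge1/2$. Indeed, the sign vector $u$ with $u(\omega)=v(\omega)$ and $u(0)=1$ satisfies $u^Ta_v=1$ and $u^Tp_\omega\le1/2$. Also, the word $\omega$ has probability above $1/2$ under $p_\omega$, and at most $1/d$ under every other topic. So $p_\omega$ is at distance at least $1-2/d$ from their convex hull.

Since $b$ is the average of the $p_\omega$, the identity $e_\omega=2p_\omega-b$ writes $e_\omega$ as a combination of the topics with coefficients of $\ell_1$-norm at most $3$. Then $e_0=(a_v-(1-\gamma)b_v)/\gamma$ has coefficients of $\ell_1$-norm at most $4/\gamma$. Hence $W_v$ is invertible, and $\|W_v^{-1}\|_1\le4d^{1/4}$.

\begin{lemma}\label{lem:hide}
Under the assumptions of Theorem~\ref{th:lower}, there are $\rho$-pure models $(W_v,\mu_v)$, and a probability measure $\mu_0$ independent of $v$, such that
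\begin{equation}\label{eq:hide}
\int f\,d\mu_v-\int f\,d\mu_0=\rho\sum_{k=t+1}^Lf_k(a_v-b)
\end{equation}
for every polynomial $f$ of degree at most $L$, with $f_k$ as in Lemma~\ref{lem:markov}.
\end{lemma}
\begin{proof}
Let $p_0=b+\frac\gamma3(e_0-b)$. We have $\sum_{\omega\in\Omega}v(\omega)=0$ and $b_v-b=\frac1d\sum_{\omega\in\Omega}v(\omega)p_\omega$. Consequently,
\[
p_0=\frac13a_v+\frac23\sum_{\omega\in\Omega}\frac{1-(1-\gamma)v(\omega)}{2d}\,p_\omega.
\]
The set $K=\conv\{p_\omega:\omega\in\Omega\cup\{0\}\}$ is therefore contained in $\conv(W_v)$ for every $v$. It contains $b$ and does not depend on $v$. Moreover,
\[
a_v-b=\sum_{\omega\in\Omega\cup\{0\}}c_v(\omega)(p_\omega-b),\qquad c_v(0)=3,\quad c_v(\omega)=\frac{(1-\gamma)v(\omega)}d\ \ (\omega\in\Omega).
\]
The numbers $|c_v(\omega)|$ do not depend on $v$, and their sum is at most $5$.

For each tuple $(\omega_1,\dots,\omega_k)$ of words, let $\lambda_{\omega_1\dots\omega_k}$ be the measure given by Lemma~\ref{lem:markov} for the points $p_{\omega_1},\dots,p_{\omega_k}$. Define
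\[
\theta_v=\sum_{k=1}^t\sum_{\omega_1,\dots,\omega_k}\Big(\prod_{l=1}^kc_v(\omega_l)\Big)\lambda_{\omega_1\dots\omega_k},
\qquad
\bar\theta=\sum_{k=1}^t\sum_{\omega_1,\dots,\omega_k}\Big(\prod_{l=1}^k|c_v(\omega_l)|\Big)|\lambda_{\omega_1\dots\omega_k}|.
\]
Then $\bar\theta$ is independent of $v$, and $\bar\theta-\theta_v$ is a nonnegative measure on $K$. By multilinearity,
\begin{equation}\label{eq:taylor}
\int f\,d\theta_v=\sum_{k=1}^tf_k(a_v-b).
\end{equation}
In particular, $\theta_v(K)=0$. For $x\ge q$ we have $\sum_{j\le q}x^j/j!\le(x/q)^q\exp(q)$. With $x=11L$ and $q=2t$, this gives
\[
\bar\theta(K)\le\sum_{k=1}^t\frac{(110L^2)^k}{(2k)!}\le\sum_{j=0}^{2t}\frac{(11L)^j}{j!}\le\Big(\frac{15L}t\Big)^{2t}\le\frac1{2\rho},
\]
where the last step is \eqref{eq:nec}. Hence $c_0=1-r\rho-\rho\,\bar\theta(K)$ is nonnegative. Let
\begin{align*}
\mu_v&=c_0\delta_b+\rho\sum_{\omega\in\Omega}\delta_{p_\omega}+\rho\,\delta_{a_v}+\rho\,(\bar\theta-\theta_v),\\
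\mu_0&=c_0\delta_b+\rho\sum_{\omega\in\Omega}\delta_{p_\omega}+\rho\,\delta_b+\rho\,\bar\theta.
\end{align*}
Both are probability measures, and $(W_v,\mu_v)$ is $\rho$-pure. Equation~\eqref{eq:hide} follows from \eqref{eq:taylor} and $f(a_v)-f(b)=\sum_{k=1}^Lf_k(a_v-b)$.
\end{proof}

\subsection{Proof of the Lower Bound}

The expectation of a query $g$ on a document drawn from $x$ is $f(x)=\langle g,x^{\otimes L}\rangle$. This is a polynomial of degree at most $L$, so Lemma~\ref{lem:hide} applies to it. The terms that survive in \eqref{eq:hide} are small for most $v$.

\begin{lemma}\label{lem:var}
Let $L\le d^{1/8}$, let $|g|\le1$, and let $f(x)=\langle g,x^{\otimes L}\rangle$. For $v$ uniform in $\{-1,1\}^d$,
\[
\E_v\Big(\int f\,d\mu_v-\int f\,d\mu_0\Big)^2\le d^{-t/4}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $v$ be uniform. We first show that a fixed matrix with $r$ columns has error at most $1/4$ for $W_v$ with probability less than $0.01$. If $v$ and $v'$ differ in $k$ entries, then $\|a_v-a_{v'}\|_1=2(1-\gamma)k/d\ge3k/(2d)$. So the vectors $v$ for which $a_v$ is within $1/4$ of a given column lie in a Hamming ball of radius $d/3$. By Hoeffding's inequality and a union bound, the probability in question is at most $r\exp(-d/18)<0.01$.

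If $t=L$, the right side of \eqref{eq:hide} vanishes. The distribution of the documents, and hence of the output, is then independent of $v$. This proves (b).

For (a), consider the oracle that answers $\int f\,d\mu_0$ whenever this answer is allowed, and answers exactly otherwise. Fix the random choices of an algorithm that makes at most $q$ queries. Run it with the answers $\int f\,d\mu_0$, for at most $q$ queries. The queries and the output of this run do not depend on $v$. By Lemma~\ref{lem:var} and Markov's inequality, each answer fails to be allowed for $\mu_v$ with probability at most $d^{-t/4}/\tau^2=\tau$. When all are allowed, the actual run coincides with this one. The success probability, averaged over $v$, is therefore at most $q\tau+0.01$. It can reach $1/2$ only if $q\ge1/(3\tau)$.
\end{proof}

\subsection{Comparison of the Two Bounds}

\begin{corollary}\label{cor:regimes}
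There is a constant $C$ such that the following holds for all large odd $r$. Consider the task of achieving error at most $1/4$, with probability at least $0.9$, on all $\frac1{2r}$-pure topic models with $m=r$ and $\alpha\ge1/2$. Let $C\log r\le L\le r^{1/9}$ and
\[
t^*=\frac{\log r}{\log(L/\log r)}.
\]
Then $4r^2$ documents suffice if the running time is not restricted, and $r^{O(t^*)}$ documents and operations suffice for Algorithm~\ref{alg:main}. Every statistical query algorithm needs $r^{\Omega(t^*)}$ queries or tolerance $r^{-\Omega(t^*)}$.
\end{corollary}
\begin{proof}
For $n\ge4r^2$, the Chernoff bound shows that $M$ is $(\frac1{4r},0)$-separable with probability tending to one. Take $\epsilon=1/1088$, so that $136\epsilon/\alpha\le1/4$. The first claim is Theorem~\ref{th:docs}(b).

Let $z=L/\log r\ge C$, so that $z^{t^*}=r$ and $t^*\ge9$. For $t=\lceil4t^*\rceil$ and $C$ large, we have $t\le\log r$ and $(4r)^{1/t}\le\sqrt z$. So \eqref{eq:suff} holds with $\rho=1/(4r)$ as soon as $\sqrt z\ge12/\epsilon^2$, and Theorem~\ref{th:docs}(a) gives the second claim.

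Finally, let $t=\lfloor t^*/8\rfloor\ge1$. The quantity $(15L/t)^{2t}$ increases with $t$ for $t\le L$. For $C$ large, it is thus at most $(120z\log z)^{t^*/4}\le z^{t^*/2}\le r$. This is \eqref{eq:nec} with $\rho=1/(2r)$, and Theorem~\ref{th:lower}(a) applies.
\end{proof}

\section{Conclusion and Further Work}

We have shown that separable NMF does not require any single column to be accurate. It is enough that the columns of $W$ have many near duplicates, and that averages of the noise are certifiably below a constant times $\alpha$. For noise of bounded spectral norm, this gives the optimal guarantee in polynomial time. For topic models with pure documents, it gives a trade-off between document length and running time, whose exponent is matched up to a constant factor by a lower bound.

That lower bound concerns statistical query algorithms, and we do not know how to derive it for all algorithms from a standard hardness assumption. Our hard matrices have polynomially bounded condition number; the case where $W$ has a left inverse of constant $\ell_1$-norm may be easier. For large vocabularies, it would be useful to replace $m^{O(t)}$ in Theorem~\ref{th:docs} by $\mathrm{poly}(m)\,r^{O(t)}$. Finally, we have not tested \eqref{eq:prog} numerically. Its spectral version, solved by a first-order method, is the natural candidate for practical use.

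\appendix

\section{Proof of Theorem~\ref{th:speclb}}\label{app:spec}

We use flat triangles, as in \cite[Section~3.1]{G13}. Let $R=D/2$ and $\ell=\epsilon R/(2\alpha)\le R/4$. Let $W_\pm$ have columns $(-R,0)$, $(R,0)$ and $a_\pm=(\pm\ell,\alpha)$; a translation makes all entries nonnegative. Since $\alpha\le R/2$, both triangles have diameter $D$. The apex is at distance $\alpha$ from the base, and each base vertex is at distance at least $3R/4\ge\alpha$ from the opposite side. So both have conditioning $\alpha$.

Let $\tilde M$ consist of $s$ copies of each of the four points $(\pm R,0)$ and $a_\pm$. At abscissa $-\ell$, the triangle $\conv(W_+)$ has height
\[
\alpha\,\frac{R-\ell}{R+\ell}\ge\alpha\Big(1-\frac{2\ell}R\Big)=\alpha-\epsilon.
\]
Hence $a_--(0,\epsilon)\in\conv(W_+)$. We can therefore take for $N_+$ the matrix with $s$ columns equal to $(0,\epsilon)$, at the copies of $a_-$, and all other columns zero. Its spectral norm is $\epsilon\sqrt s$. The second decomposition is the mirror image of the first.

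The point $a_+$ is at distance at least $2\ell$ from every column of $W_-$. So no matrix has error smaller than $\ell=\epsilon D/(4\alpha)$ for both. \qed

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

Write $\|Z\|_{L^2}=(\E_vZ^2)^{1/2}$. Let $0\le j\le L$, and let $g':\Omega^j\to[-1,1]$ be independent of $v$. Consider
\[
Z=\langle g',(b_v-b)^{\otimes j}\rangle=\E_\omega\Big[g'(\omega)\prod_{l=1}^jv(\omega_l)\Big],
\]
where $\omega$ is uniform in $\Omega^j$. Write $Z^2$ as an expectation over two independent copies $\omega,\omega'$, and average over $v$. A term vanishes unless each index in $\{1,\dots,d\}$ occurs an even number of times among $|\omega_1|,\dots,|\omega_j|,|\omega'_1|,\dots,|\omega'_j|$. A union bound over the pairings of these $2j$ positions gives
\begin{equation}\label{eq:pair}
\|Z\|_{L^2}^2\le\frac{(2j-1)!!}{d^j}\le\Big(\frac Ld\Big)^j\le\gamma^{2j}.
\end{equation}

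Now $f_k(a_v-b)$ is a sum of $\binom Lk$ terms. Each pairs $g$ with a tensor product of $k$ factors $a_v-b$ and $L-k$ factors $b$. Expand each of these $k$ factors as
\[
a_v-b=(1-\gamma)(b_v-b)+\gamma(e_0-b).
\]
In a term with $j$ factors $b_v-b$, sum first over the other positions. Since $\|e_0-b\|_1=2$ and $\|b\|_1=1$, this leaves a function on $\Omega^j$ that is independent of $v$ and bounded by $(2\gamma)^{k-j}$. By \eqref{eq:pair} and the triangle inequality,
\[
\|f_k(a_v-b)\|_{L^2}\le\binom Lk\sum_{j=0}^k\binom kj\gamma^j(2\gamma)^{k-j}\le\frac{(3\gamma L)^k}{k!}\le\frac{3^k}{k!}\,d^{-k/8}.
\]
Summing over $k>t$, the right side of \eqref{eq:hide} has $L^2$-norm at most $\rho\exp(3)\,d^{-t/8}$. This is at most $d^{-t/8}$, because $\rho\le1/(2r)<\exp(-3)$. \qed

\end{document}
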